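\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}[1]{\mathbf{#1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Failure Probabilities for Community Detection with the Heterogeneous Block Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heterogeneous block covariance model (HBCM) describes communities of features through their covariances and gives each feature its own signed loading and noise variance. Li, Zhao, Pan and Hao proved that the probability of misclassifying a fixed fraction of the $P$ features tends to zero when the sample size $N$ is much larger than $\log P$. We determine how small this probability can be. For every sufficiently small fraction, its minimax value is $\min(N,P)^{-N/2}e^{O(N)}$, with no condition relating $N$ and $P$. This is one case of a finite-sample bound for an arbitrary number of errors. Two regimes are resolved with sharp constants. When many errors, but a vanishing fraction, are tolerated, the optimal failure probability is a chi-square lower tail. When no error is tolerated and $\log P=o(N)$, it has an explicit exponent that is strictly smaller than the Chernoff information of the oracle test. All upper bounds are attained in polynomial time.
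\end{abstract}

\section{Introduction}

Feature clustering divides the columns of a data matrix into groups that vary together. The standard example is the search for co-regulated genes, where the number of features $P$ may far exceed the number of samples $N$. Members of one group can differ in scale, in noise level, and in the sign of their response.

Li, Zhao, Pan and Hao \cite{li} introduced the heterogeneous block covariance model (HBCM) for such data. Their main result \cite[Theorem 2]{li} concerns the global maximizer of a simplified variational objective. It states that the probability of a misclassification rate of at least $\varepsilon$ tends to zero for each fixed $\varepsilon>0$. The number of communities $K$ is fixed, $\log P=o(N)$, the Gaussian latent variables are assumed bounded, and certain signed averages of the loadings must stay away from zero. The theorem gives no rate for this probability and does not address exact recovery or optimality.

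More is known in neighboring models. For equal loadings, Bunea et al.\ \cite{bunea} found the separation needed for exact recovery, up to constants. Bing, Bunea and Wegkamp \cite{bing} consistently recover groups of parallel rows of a general loading matrix. Given its latent factors, the HBCM is a Gaussian mixture with individual scales and variances. For ordinary mixtures, exponential error rates and sharp recovery thresholds are available \cite{lu,giraud,loffler,ndaoud,chen,sharp}. Qing \cite{qing} allows positive individual scales and proves exact recovery with polynomially small failure probability. In block models and low-dimensional mixtures, the best error exponent is typically the Chernoff information for testing one label when everything else is known \cite{zhang,gao,dreveton}.

These results do not determine the failure probability in the HBCM, for two reasons. The first is that the cluster centers are random and shared by all features, so one unusual draw of the factors spoils many labels at once. This resembles outage in a fading channel \cite{zheng}. The second is that the realized length of a factor is confounded with the unknown loadings. We show that this confounding changes the optimal exponent.

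This paper makes three contributions. First, we bound the minimax probability of making $n$ or more errors from both sides (Theorem \ref{thm:all}). This gives the optimal rate in the theorem of \cite{li} and removes the four restrictions listed above. Second, we identify a chi-square law, with its sharp constant, when many errors are tolerated (Theorem \ref{thm:chi}). Third, we find the exact exponent for the failure of exact recovery in the regime of \cite{li}, and show that it is below the oracle Chernoff information (Theorem \ref{thm:exact}). The upper bounds are attained by two polynomial-time algorithms. We do not claim that the variational estimator of \cite{li} attains them.

\section{Methodology}
\subsection{Model description}

Let $X_1,\dots,X_P\in\RR^N$ be the columns of the data matrix $\M X$, and let $c=(c_1,\dots,c_P)\in[K]^P$ be the labels, where $2\le K\le N$. In the latent variable form given in \cite{li}, the HBCM is
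\begin{equation}\label{eq:model}
X_j=\lambda_j\alpha_{c_j}+\sigma_je_j,\qquad j\in[P].
\end{equation}
The $N\times K$ matrix $\alpha=[\alpha_1,\dots,\alpha_K]$ has independent $N(0,\Omega)$ rows. The matrix $\M E=[e_1,\dots,e_P]$ is independent of $\alpha$ and has independent $N(0,1)$ entries. By rescaling the loadings we take $\omega_{kk}=1$. The signal-to-noise ratio of feature $j$ is then $s_j=\lambda_j^2/\sigma_j^2$.

\begin{condition}\label{c1}
Every community has at least $m\ge1$ features, $s_j\ge s>0$ for all $j$, and $|\omega_{kl}|\le1-\delta$ for all $k\ne l$, where $0<\delta\le1$.
\end{condition}

Let $\Theta$ be the class of parameter systems that satisfy Condition \ref{c1}, and put $\nu=P/m$. The signs of the loadings are arbitrary, the ratios $s_j$ have no upper bound, and $\Omega$ may be singular. For lower bounds and sharp constants we also require communities of comparable size, with some room for labels to move.

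\begin{condition}\label{c2}
$m_0:=\min(m,P-Km)\ge\pi_0P$ for a constant $\pi_0>0$.
\end{condition}

\begin{remark}
The assumptions of \cite[Theorem 2]{li} imply Condition \ref{c1} with $s$, $\delta$ and $m/P$ bounded below. In their canonical parameters, they assume $\gamma_1\le|\lambda_j^*|\le\gamma_2$, bounded $\sigma_j^2$, $|\omega_{kl}^*|\le B$, $\omega_{kk}^*+\omega_{ll}^*-2\omega_{kl}^*\ge B_3$, and community proportions bounded below. By the definition of these parameters, every factor $\alpha_{1k}^*$ has covariance $1$ with $P^{-1}\sum_j\lambda_j^*\alpha_{1c_j}^*$, whose variance is at most $\gamma_2^2B$. Every affine combination of the factors therefore has variance at least $v=1/(\gamma_2^2B)$. Hence $\omega_{kk}^*\ge v$ and $\omega_{kk}^*\omega_{ll}^*-\omega_{kl}^{*2}\ge B_3v$, which bounds $s$ and $\delta$ below.
\end{remark}

The number of errors of an estimator and the minimax failure probability are
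\[
\cL(\hat c,c)=\min_{\psi}\#\{j:\psi(\hat c_j)\ne c_j\},\qquad
R_n=\inf_{\hat c}\sup_{\Theta}\PP\{\cL(\hat c,c)\ge n\},\quad n\in[P],
\]
where $\psi$ ranges over permutations of $[K]$. For a hard assignment, $\cL/P$ is the loss used in \cite{li}. Replacing a soft assignment by its most probable labels at most doubles that loss. Our lower bounds thus apply to soft assignments with the tolerance halved.

\subsection{Nearest-line and cone algorithms}

By \eqref{eq:model}, each community is scattered around a line. All lines below pass through the origin. Write $d(\cdot,\cdot)$ for the sine of the angle between two lines or nonzero vectors. It satisfies the triangle inequality, because $\|uu^\top-vv^\top\|_F=\sqrt2\,d(u,v)$ for unit vectors.

\begin{algorithm}[ht]
\caption{Nearest-Line Algorithm}\label{alg1}
\textbf{Input:} $\M X$, $K$.

\textbf{Step 1:} Let $\Pi$ be the projector onto the $K$ leading left singular vectors of the matrix with columns $X_j/\|X_j\|$. Set $Z_j=\Pi X_j/\|X_j\|$.

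\textbf{Step 2:} Among lines spanned by the $Z_j$, choose $\ell_1,\dots,\ell_K$ that minimize $\sum_j\min_k\dist^2(Z_j,\ell_k)$ up to an absolute constant factor.

\textbf{Output:} $\hat c_j=\arg\min_k\dist(Z_j,\ell_k)$.
\end{algorithm}

Since $\dist^2(Z_j,\ell)=\|Z_j\|^2d^2(Z_j,\ell)$, Step 2 is a weighted $K$-means problem in a finite metric space. Exhaustive search is polynomial for fixed $K$. For general $K$, single-swap local search gives an absolute constant factor in polynomial time \cite{gupta}. Algorithm \ref{alg1} follows the usual pattern of spectral clustering \cite{lei,gao,loffler}.

Algorithm \ref{alg1} always bisects the angle between two lines. When one realized factor is unusually short, its community is more widely spread in angle and needs more room. Algorithm \ref{alg2} learns the widths from the data, following the principle of low-density separation \cite{chapelle}. The \emph{cone} of radius $r$ around $\ell$ is $\{x\ne0:d(x,\ell)<r\}$. Two cones are disjoint exactly when the arcsines of their radii sum to at most the angle between their axes.

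\begin{algorithm}[ht]
\caption{Cone Algorithm}\label{alg2}
\textbf{Input:} $\M X$, $K$, an integer $M\ge4$. Run Algorithm \ref{alg1}. Split $[P]$ into $M$ fixed blocks of size at most $\lceil P/M\rceil$, and treat each block as follows.

\textbf{Step 1:} Compute $\Pi$ and $\ell_1,\dots,\ell_K$ from the features outside the block. Give each line the index of the closest line from the full run. Set $\Delta_k=\min_{l\ne k}d(\ell_k,\ell_l)$.

\textbf{Step 2:} For $i\in\{2,\dots,M\}^K$, place around $\ell_k$ an outer cone of radius $i_k\Delta_k/M$ and an inner cone of radius $(i_k-1)\Delta_k/M$. Call $i$ feasible if the outer cones are disjoint. Choose a feasible $i$ that minimizes the number of $j$ in the block for which $\Pi X_j$ lies in no inner cone.

\textbf{Output:} For $j$ in the block, $\tilde c_j=k$ if $\Pi X_j$ lies in the $k$th outer cone. Otherwise $\tilde c_j=\hat c_j$.
\end{algorithm}

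Ties and degenerate cases are resolved arbitrarily. Algorithm \ref{alg2} is polynomial for fixed $K$ and $M$. Both algorithms are invariant to rescaling the columns, and neither uses $s$, $\delta$ or $n$.

\section{Theory}

Proofs are in the Supplemental Materials. We write $F_N$ for the distribution function of $\chi^2_N$ and $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $C$ and $c_0$ may change from line to line.

\subsection{Separation of the Latent Factors}\label{sec:sep}

The difficulty of a particular data set is governed by the following random variable.

\begin{definition}[Realized gap]
$D=\min_{k\ne l}\ \min_{|x|+|y|=1}\|x\alpha_k+y\alpha_l\|$.
\end{definition}

For a tolerance $n\in[P]$, define
\[
\Lambda_n=\min\Big\{n,\ \frac{N}{\log(eP/n)}\Big\}.
\]
Call feature $j$ \emph{regular} if $\|X_j\|\ge\sigma_j\sqrt N/2$ and $\|e_j\|\le2\sqrt N$. Let $b$ be the number of features that are not regular, and let $\M E_J$ consist of the columns of $\M E$ indexed by $J$. We collect all fluctuations other than $D$ in
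\[
\xi_n=\max\Big\{1,\ \max_k\frac{\|\alpha_k\|^2}{N},\ \frac{\Lambda_n}{nN}\max_{|J|=n}\|\M E_J\|^2,\ \frac{\Lambda_nb}{P}\Big\}.
\]
The first proposition controls the estimated lines without excluding any rare event.

\begin{proposition}\label{p:lines}
Assume Condition \ref{c1}. Run Steps 1 and 2 of Algorithm \ref{alg1} on any set of features containing at least $m/2$ members of each community. Let $\zeta=\max_k\min_l\dist(\alpha_k,\ell_l)$. Almost surely, for all $n\in[P]$,
\[
\zeta^2\le CK\nu\,\frac{1+s}{s}\,\frac{N}{\Lambda_n}\,\xi_n^2,
\]
where $C$ is absolute. If $\zeta<D$, the lines can be numbered so that $\dist(\alpha_k,\ell_k)\le\zeta$ and $\dist(\alpha_k,\ell_l)\ge D$ for $l\ne k$.
\end{proposition}

The second bounds the lower tail of the gap, jointly with $\xi_n$.

\begin{proposition}\label{p:gap}
Assume Condition \ref{c1}. There are absolute constants $N_0,t_0,c_0$ such that, for $N\ge N_0$, $t\ge t_0$, $y>0$ and $n\in[P]$,
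\begin{align}
\PP(2D^2\le\delta y)&\le K(K-1)F_{N-1}(y),\label{eq:gap}\\
\PP(2D^2\le\delta\xi_n^2y,\ \xi_n\ge t)&\le K^3e^{-c_0tN}F_{N-1}(y).\label{eq:joint}
\end{align}
\end{proposition}

\subsection{Finite-Sample Bounds}\label{sec:finite}

These two propositions give the upper bound in our first theorem.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for every $n\in[P]$, Algorithm \ref{alg1} satisfies
\[
\sup_\Theta\PP\{\cL(\hat c,c)\ge n\}\le\Big\{\frac{CK\nu(1+s)}{s\delta\Lambda_n}\Big\}^{N/2}.
\]
Under Condition \ref{c2}, there is $C'$, depending only on $\pi_0$, such that for $n\le\pi_0P/16$,
\[
R_n\ge\big\{C'(1+s\delta\Lambda_n)\big\}^{-N/2}.
\]
\end{theorem}

Under Condition \ref{c2}, with $s$ bounded and $n\le\pi_0P/16$, it follows that $R_n^{-2/N}\asymp1+s\delta\Lambda_n$. Taking $n=\lceil\varepsilon P\rceil$ gives $\Lambda_n\asymp\min(N,P)$, and hence the optimal form of \cite[Theorem 2]{li}.

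\begin{corollary}\label{cor:main}
Fix $s,\delta,\pi_0$ and $0<\varepsilon<\pi_0/16$, and assume Condition \ref{c2}. As $N,P\to\infty$ at arbitrary relative rates,
\[
\inf_{\hat c}\sup_\Theta\PP\{\cL(\hat c,c)/P\ge\varepsilon\}=\min(N,P)^{-N/2}\,e^{O(N)}.
\]
Algorithm \ref{alg1} attains the upper bound for every fixed $\varepsilon>0$.
\end{corollary}

Theorem \ref{thm:all} also permits weak signals and a growing number of communities, a case left open in \cite{li}. Algorithm \ref{alg1} is consistent whenever $K\nu(1+s)=o(s\delta\min(N,P))$. For $\nu=O(K)$ and fixed $s,\delta$, this allows $K=o(\min(N,P)^{1/2})$.

\subsection{Sharp Asymptotic Properties}\label{sec:sharp}

We now find the constant inside the power in two regimes. In the first, the minimum defining $\Lambda_n$ is attained by its second term, by a large factor.

\begin{theorem}\label{thm:chi}
Fix $\pi_0,s_0>0$ and $\eta\in(0,1)$. There are constants $M$ and $C$ with the following property. Assume Condition \ref{c2} and $s\le s_0$, and put
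\[
h=\log(P/n),\qquad x_n=\frac{4h}{s\delta}.
\]
If $N\ge C$, $h\ge C$ and $nh\ge CN$, then Algorithm \ref{alg2} satisfies
\[
\tfrac12F_N\big((1-\eta)x_n\big)\ \le\ R_n\ \le\ \sup_\Theta\PP\{\cL(\tilde c,c)\ge n\}\ \le\ K^2F_N\big((1+\eta)x_n\big).
\]
\end{theorem}

In this range, the optimal misclassification rate thus has the upper tail of $\exp(-s\delta\chi^2_N/4)$. One estimator attains this tail at all these tolerances simultaneously, and $s$ and $\delta$ may tend to zero.

The second regime is exact recovery. For $|\omega|<1$ and $t\in\RR$, let
\[
G(\omega,t)=1+\frac{\sinh^2t}{1-\omega^2}+\frac s2\,e^{-t}(\cosh t-\omega),
\]
and define
\[
I_*=\frac12\min_{t\in\RR}\log G(1-\delta,t),\qquad I_\circ=\frac12\log\Big(1+\frac{s\delta}2\Big).
\]
The value $I_\circ$ corresponds to $t=0$. It is the Chernoff information per sample for testing one label when the factors and all other parameters are known. The function $G(1-\delta,\cdot)$ exceeds $1$, tends to infinity at $\pm\infty$, and has derivative $-s\delta/2$ at $0$. Therefore
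\[
0<I_*<I_\circ<s\delta/4 .
\]

\begin{theorem}\label{thm:exact}
Fix $s,\delta,\pi_0$, assume Condition \ref{c2}, and let $N,P\to\infty$.
\begin{enumerate}
\item[(a)] If $\log P=o(N)$, then $R_1=\exp\{-NI_*+o(N)\}$, and Algorithm \ref{alg1} attains this rate.
\item[(b)] Fix $\eta>0$. If $\log P\le(1-\eta)Ns\delta/4$, then Algorithm \ref{alg1} recovers the partition exactly with probability tending to one, uniformly over $\Theta$. If $\log P\ge(1+\eta)Ns\delta/4$, then $R_1\to1$.
\end{enumerate}
\end{theorem}

Part (b) is the counterpart of the known thresholds for Gaussian mixtures \cite{ndaoud,chen}. The loss from $I_\circ$ to $I_*$ in part (a) is caused by heterogeneity. The least favorable alternative changes one label and also multiplies the loadings of two entire communities by $e^{t}$ and $e^{-t}$. For uncorrelated factors, $I_*=\log\{(1+\sqrt{1+s})/2\}$. With $s=2$, the three exponents above are then about $0.312$, $0.347$ and $0.5$.

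The last two theorems show that the exponent of the expected loss depends on the number of features. With enough features, the oracle exponent is restored.

\begin{corollary}\label{cor:risk}
In the setting of Theorem \ref{thm:exact},
\[
-\frac1N\log\ \inf_{\hat c}\sup_\Theta\frac{\EE\cL(\hat c,c)}{P}\ \longrightarrow\
\begin{cases}I_*&\text{if }(\log P)/N\to0,\\ I_\circ&\text{if }\liminf(\log P)/N\ge I_\circ.\end{cases}
\]
\end{corollary}

\section{Discussion}

We have replaced the consistency statement for the HBCM by the minimax rate of its failure probability, under weaker assumptions and with computable estimators. We have also found sharp constants for exact recovery and for large sublinear numbers of errors.

Several questions remain. First, the constant inside the power is not identified when $n$ is proportional to $P$, or when $n\log(P/n)=O(N)$ outside the cases of Theorem \ref{thm:exact}. The limit in Corollary \ref{cor:risk} is likewise open between its two regimes. Second, we do not claim that the factor $K\nu$ in Theorem \ref{thm:all} is optimal, and we take $K$ as known. Third, our bounds are uninformative when $ms\delta$ is small, a regime that \cite{bunea} treats for equal loadings. Finally, it would be useful to know whether the variational EM algorithm of \cite{li}, started from Algorithm \ref{alg1}, keeps these guarantees.

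\section*{Supplemental Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We use the following standard facts. Here $\Phi$ is the standard normal distribution function.
\begin{enumerate}
\item[(F1)] $\{c_0\min(1,y/N)\}^{N/2}\le F_N(y)\le(ey/N)^{N/2}$, and $F_N(ty)\le t^{N/2}F_N(y)$ for $t\ge1$.
\item[(F2)] The norm of an $N\times n$ standard Gaussian matrix exceeds $\sqrt N+\sqrt n+x$ with probability at most $e^{-x^2/2}$, for $x\ge0$ \cite{davidson}.
\item[(F3)] A sum $S$ of independent indicators satisfies $\PP(S\ge t)\le(e\,\EE S/t)^t$ for $t>0$, and $\PP(S\le\EE S/2)\le e^{-\EE S/8}$.
\item[(F4)] $e^{-x^2}/4\le\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, and $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.
\end{enumerate}

\section{Proofs in Section \ref{sec:sep}}

\begin{lemma}\label{l:line}
No line is at distance less than $D$ from both $\alpha_k$ and $\alpha_l$, for $k\ne l$.
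\end{lemma}
\begin{proof}
Let $u,v$ be the projections of $\alpha_k,\alpha_l$ on the line. Choose $|x|+|y|=1$ with $xu+yv=0$. Then $D\le\|x\alpha_k+y\alpha_l\|\le\max(\|\alpha_k-u\|,\|\alpha_l-v\|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lines}]
Write $\xi=\xi_n$ and $\Lambda=\Lambda_n$. Splitting the columns into $\lceil P/n\rceil$ groups gives $\|\M E\|^2\le2\xi PN/\Lambda$. For the features used, let $\tilde{\M X}$ and $\M Z$ have columns $X_j/\|X_j\|$ and $Z_j$. Let $\M W$ have columns $W_j=\lambda_j\alpha_{c_j}/\|X_j\|$ for regular $j$, and $W_j=0$ otherwise. Separating the two kinds of columns,
\[
\|\tilde{\M X}-\M W\|^2\le4\|\M E\|^2/N+b\le9\xi P/\Lambda.
\]
The matrix $\M W$ has rank at most $K$, and $\M Z$ is a best rank-$K$ approximation of $\tilde{\M X}$. Hence
\[
\|\M Z-\M W\|_F^2\le2K\|\M Z-\M W\|^2\le8K\|\tilde{\M X}-\M W\|^2\le72K\xi P/\Lambda=:\Xi.
\]

In each community $k$, take the nonzero $Z_a$ with the smallest $d(Z_a,\alpha_k)$. If there is none, that community contributes nothing to the objective. Every nonzero $Z_j$ in the community satisfies $d(Z_j,Z_a)\le2d(Z_j,\alpha_k)$, so
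\[
\dist(Z_j,\RR Z_a)\le2\dist(Z_j,\RR\alpha_k)\le2\|Z_j-W_j\|.
\]
The minimum in Step 2 is therefore at most $4\Xi$. By the triangle inequality, the chosen lines satisfy $\sum_j\min_l\dist^2(W_j,\ell_l)\le C\Xi$.

For regular $j$,
\[
\|X_j\|^2/\lambda_j^2\le2\|\alpha_{c_j}\|^2+8N/s\le8(1+1/s)\xi N.
\]
If $b\le m/4$, each community has at least $m/4$ regular features among those used. Then $(m/4)\zeta^2\le C(1+1/s)\xi N\,\Xi$, which is the claimed bound. If $b>m/4$, then $\xi\nu/\Lambda>1/4$, and $\zeta^2\le\xi N\le4\nu\xi^2N/\Lambda$.

Finally, suppose $\zeta<D$. By Lemma \ref{l:line}, a line within $\zeta$ of one factor is at distance at least $D$ from all the others. This gives the numbering.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gap}]
We prove \eqref{eq:gap} for any row covariance $\Omega'\succeq\Omega$. If $|x|+|y|=1$, then up to an overall sign,
\[
2(x\alpha_k+y\alpha_l)=(\alpha_k\pm\alpha_l)+\theta(\alpha_k\mp\alpha_l)
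\]
for one choice of signs and some $\theta\in\RR$. Thus $4D^2$ is at least the smallest of $K(K-1)$ residual sums of squares, obtained by regressing $\alpha_k\pm\alpha_l$ on $\alpha_k\mp\alpha_l$. Each is distributed as $v\chi^2_{N-1}$, where $v$ is the population residual variance. Under $\Omega$ the sum and the difference are uncorrelated, so $v=2(1\pm\omega_{kl})\ge2\delta$. Passing to $\Omega'$ cannot decrease $v$. A union bound gives \eqref{eq:gap}.

Next we show that, for large absolute $t_0$ and $N_0$,
\begin{equation}\label{eq:pre}
\PP(2D^2\le\delta y,\ \xi_n\ge t)\le K^3e^{-c_0tN}F_{N-1}(y).
\end{equation}
There are three ways to have $\xi_n\ge t$.

First, tilting the law of $\alpha$ by the density $2^{-N/2}e^{\|\alpha_k\|^2/4}$ makes its rows independent centered Gaussians with covariance $\Omega+\Omega_{\cdot k}\Omega_{\cdot k}^\top\succeq\Omega$. Hence
\[
\PP(2D^2\le\delta y,\ \|\alpha_k\|^2\ge tN)\le2^{N/2}e^{-tN/4}K(K-1)F_{N-1}(y).
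\]

Second, put $Q=nN/\Lambda_n=\max\{N,n\log(eP/n)\}$. There are at most $e^Q$ sets of size $n$. By (F2),
\[
\PP\Big(\max_{|J|=n}\|\M E_J\|^2\ge tQ\ \Big|\ \alpha\Big)\le e^{Q-(\sqrt t-2)^2Q/2}\le e^{-c_0tN}.
\]

Third, the features are independent given $\alpha$. A noncentral chi-square dominates the central one, so each feature fails to be regular with conditional probability at most $F_N(N/4)+e^{-N/2}\le2e^{-N/6}$. Since $\Lambda_n\le\min(N,P)$, (F3) gives
\[
\PP(b\ge tP/\Lambda_n\mid\alpha)\le(2eNe^{-N/6})^{tP/\Lambda_n}\le e^{-c_0tN}.
\]

These bounds and \eqref{eq:gap} prove \eqref{eq:pre}. Now split the event in \eqref{eq:joint} according to $u\le\xi_n<u+1$, for $u=t,t+1,\dots$. By \eqref{eq:pre} and (F1), its probability is at most $K^3F_{N-1}(y)\sum_ue^{-c_0uN}(u+1)^N$. This proves \eqref{eq:joint} after adjusting $c_0$ and $t_0$.
\end{proof}

\section{Proofs in Section \ref{sec:finite}}

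The following lemma uses the standard reduction to an oracle Bayes problem \cite{zhang,gao}.

\begin{lemma}\label{l:lower}
Assume Condition \ref{c2}. Let $T\sim\chi^2_N$ and $p=\Phi(-\sqrt{s\delta T/2})$. Given $T$, let $B$ be binomial with parameters $m_0$ and $p$. Then
\[
R_n\ge\PP(B\ge2n)\ge\tfrac12\PP(m_0p\ge2n),\qquad\inf_{\hat c}\sup_\Theta\EE\cL(\hat c,c)\ge\tfrac12m_0\EE p.
\]
If $2n\le m_0$, then also $R_n\ge\frac14(1+2ns\delta)^{-N/2}$.
\end{lemma}
\begin{proof}
Take $\lambda_j=\sqrt s$, $\sigma_j=1$ and $\omega_{12}=1-\delta$, with all other pairs of factors uncorrelated. Choose a set $J$ of $m_0$ features. Fix the remaining labels so that each community has at least $m$ members outside $J$. For $z\in\{1,2\}^J$, let $c^z$ be the resulting labeling. All these systems belong to $\Theta$.

A nontrivial permutation mismatches at least $m\ge|J|$ fixed labels, so $\cL(c^z,c^{z'})=\|z-z'\|_1$. Given $\hat c$, let $\hat z$ minimize $\cL(\hat c,c^{\hat z})$. The triangle inequality gives $\|\hat z-z\|_1\le2\cL(\hat c,c^z)$.

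Let $z$ be uniform, and write $\|\alpha_1-\alpha_2\|^2=2\delta T$. Given $(\alpha,\M X)$, the coordinates of $z$ are independent. Hence $\|\hat z-z\|_1$ stochastically dominates the number of errors of the coordinatewise Bayes rule that knows $\alpha$. That number is distributed as $B$. Moreover, a binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kaas}. This proves the displayed bounds.

For the last claim, take $z,z'$ at distance $2n$. No labeling is at distance less than $n$ from both $c^z$ and $c^{z'}$. Given $\alpha$, the best test between them has average error $\Phi(-\sqrt{ns\delta T})\ge e^{-ns\delta T}/4$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Upper bound.} Put $z=K\nu(1+s)/(s\delta\Lambda_n)$, so that $z\ge K^2/N$. The claim is trivial unless $z$ is below a small absolute constant. We may therefore assume $N\ge\max(N_0,K^2)$.

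Suppose $\zeta<D$, and number the lines as in Proposition \ref{p:lines}. They lie in the range of $\Pi$. For $c_j=k$, the vector $Y=\Pi X_j/\lambda_j$ is therefore within $\zeta+\|\Pi e_j\|/\sqrt s$ of both $\alpha_k$ and $\ell_k$. If $j$ is assigned to $l\ne k$, then
\[
D\le\dist(\alpha_k,\ell_l)\le\|\alpha_k-Y\|+\dist(Y,\ell_k)\le2\zeta+2\|\Pi e_j\|/\sqrt s.
\]
As in \cite{lu}, we bound the noise uniformly over subsets. Any set $J$ of $n$ features contains one with $\|\Pi e_j\|^2\le K\|\M E_J\|^2/n\le K\xi_nN/\Lambda_n$. Together with Proposition \ref{p:lines}, which also covers the case $D\le\zeta$, this shows that
\[
\cL(\hat c,c)\ge n\quad\Longrightarrow\quad2D^2\le\delta\xi_n^2\,CNz.
\]
Apply \eqref{eq:gap} when $\xi_n<t_0$ and \eqref{eq:joint} otherwise. By (F1), the probability is at most
\[
2K^3F_{N-1}(Ct_0^2Nz)\le2K^3(Cz)^{(N-1)/2}.
\]
Since $K^3z^{-1/2}\le N^2\le C^N$, the bound follows.

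\emph{Lower bound.} If $\Lambda_n=n$, use the last claim of Lemma \ref{l:lower}. Otherwise, note that by (F4), $m_0p\ge2n$ whenever $s\delta T/2\le\log\{m_0/(8n)\}$. For $n\le\pi_0P/16$ this logarithm is at least $c_0\log(eP/n)=c_0N/\Lambda_n$, with $c_0$ depending only on $\pi_0$. Thus $R_n\ge\frac12F_N\{2c_0N/(s\delta\Lambda_n)\}$, and (F1) applies.
\end{proof}

\section{Proofs in Section \ref{sec:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:chi}]
Fix $M\ge4/\pi_0$ so large that $(1-7M^{-1/2})(1+\eta/2)>1$. It suffices to prove the inequalities eventually along any sequence with $N\to\infty$, $h\to\infty$ and $nh/N\to\infty$. Along such a sequence, $P\to\infty$ and $x_n\to\infty$. Constants may depend on $\pi_0,s_0,\eta$, and all $o(1)$ terms are uniform over $\Theta$.

If $T\le(1-\eta)x_n$, then $p\ge\Phi(-\sqrt{2(1-\eta)h})\ge2e^{-h}/\pi_0$ for large $h$. Hence $m_0p\ge2n$, and Lemma \ref{l:lower} gives the lower bound. For the upper bound, put $q=sD^2/2$.

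\emph{Step 1: the lines.} Each block has at most $m/2$ features, so Proposition \ref{p:lines} applies to all $M+1$ runs. Use it with tolerance $P$. Since $N/\Lambda_P=\max(1,N/P)=o(h)$, there is a deterministic $\gamma\to0$ such that $\zeta^2\le\gamma^4\xi_P^2h/s$ in every run. If $q\ge h$ and some run has $\zeta>\gamma D$, then $\xi_P\ge1/\gamma$ and $2D^2\le\delta\xi_P^2x_n$. By Proposition \ref{p:gap}, the event
\begin{equation}\label{eq:good}
q\ge(1+\eta/2)h\quad\text{and}\quad\zeta\le\gamma D\text{ in every run}
\end{equation}
fails with probability at most $\{K(K-1)+o(1)\}F_{N-1}((1+\eta/2)x_n)$.

On \eqref{eq:good}, consider a block's line that is matched to $\alpha_k$. Its $d$-distance from the full-run line matched to $\alpha_k$ is at most $2\gamma D/\|\alpha_k\|$. Its $d$-distance from any other full-run line is at least $(1-\gamma)D/\|\alpha_k\|$. All blocks therefore use the same numbering.

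In Steps 2--4, fix one block and condition on $\alpha$ and on the columns outside it. Assume that $q\ge(1+\eta/2)h$ and that $\zeta\le\gamma D$ for this block's run. Number its lines as in Proposition \ref{p:lines}. The noise vectors inside the block remain independent standard Gaussians.

\emph{Step 2: the probability of leaving a cone.} Let $\hat\alpha_k$ be the projection of $\alpha_k$ on $\ell_k$. Put $a_k=\|\hat\alpha_k\|$ and $r_k^*=(1-\gamma)D/a_k$. We have $a_kd(x,\ell_k)=\dist(\hat\alpha_k,\RR x)$, so by Lemma \ref{l:line} the cones of radii $r_k^*$ are disjoint. In particular, $r_k^*\le\Delta_k$.

For $j$ in the block with $c_j=k$, write $Y=\Pi X_j/\lambda_j=\Pi\alpha_k+g/\sqrt{s_j}$. Here $g$ is standard Gaussian on the $K$-dimensional range of $\Pi$, and $\|\Pi\alpha_k-\hat\alpha_k\|\le\gamma D$. Let $r\ge\Delta_k/M$. Then $ra_k\ge(1-\gamma)D/M$, so $\gamma D=o(ra_k)$ and $s_jr^2a_k^2\ge c_0q\to\infty$. The event $d(Y,\ell_k)\ge r$ implies $\|Y-\hat\alpha_k\|\ge ra_k$. Since $K$ is bounded,
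\begin{equation}\label{eq:coneup}
\PP\{d(Y,\ell_k)\ge r\}\le\exp\{-(1-o(1))s_jr^2a_k^2/2\}.
\end{equation}

Suppose in addition that $r\le1-1/M$. Take a line in the range of $\Pi$ at $d$-distance $(1+h^{-1/4})r$ from $\ell_k$, and let $x$ be the projection of $\hat\alpha_k$ on it. Then $\|x\|\ge c_0a_k$ and $\|x-\Pi\alpha_k\|=(1+o(1))ra_k$. If $\|Y-x\|\le s_j^{-1/2}$, then
\[
d(Y,x)\le\frac1{\sqrt{s_j}\,\|x\|}\le\frac{Cr}{\sqrt q}\le h^{-1/4}r,
\]
and so $d(Y,\ell_k)\ge r$. The Gaussian measure of a unit ball centered at $v\in\RR^K$ is at least $c_0e^{-(\|v\|+1)^2/2}$. Therefore
\begin{equation}\label{eq:conelow}
\PP\{d(Y,\ell_k)\ge r\}\ge\exp\{-(1+o(1))s_jr^2a_k^2/2\}.
\end{equation}

For feasible $i$, let $U(i)$ count the features of the block that lie in no inner cone. Let $V(i)$ count those outside the outer cone of their own community. Each inner radius is at most $1-1/M$ times the outer radius. By \eqref{eq:coneup} and \eqref{eq:conelow}, there is a constant $\kappa>0$ such that leaving one's own outer cone is at most $e^{-2\kappa q}$ times as likely as leaving one's own inner cone. A feature between its own two cones is counted by $U(i)$, because the outer cones are disjoint. Hence
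\begin{equation}\label{eq:UV}
\EE V(i)\le2e^{-2\kappa q}\,\EE U(i).
\end{equation}

\emph{Step 3: a good feasible choice.} Put
\[
y_k=\max\{(1-M^{-1/2})r_k^*/\Delta_k,\ M^{-1/2}\},\qquad i_k^*=\lfloor My_k\rfloor\in\{2,\dots,M\}.
\]
Consider $k\ne l$. If the first term attains both maxima, the two outer cones lie in the disjoint cones of radii $r_k^*$ and $r_l^*$. Otherwise $y_k+y_l\le1$, so $y_k\Delta_k+y_l\Delta_l\le d(\ell_k,\ell_l)$, and the outer cones are again disjoint. Thus $i^*$ is feasible.

Its inner radii are at least $(y_k-2/M)\Delta_k\ge(1-3M^{-1/2})r_k^*$. By \eqref{eq:coneup}, the choice of $M$ and $h\le q/(1+\eta/2)$, we may decrease $\kappa$ so that
\[
\EE U(i^*)\le Pe^{-(1-7M^{-1/2})q}=ne^{h-(1-7M^{-1/2})q}\le ne^{-\kappa q}.
\]

\emph{Step 4: the selected radii.} By (F3) and \eqref{eq:UV},
\begin{align*}
\PP\{U(i^*)\ge n\}&\le e^{(1-\kappa q)n},\\
\PP\{U(i)\le n\}&\le\exp(-ne^{\kappa q}/8)&&\text{if }\EE U(i)\ge ne^{\kappa q},\\
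\PP\{V(i)\ge n/M\}&\le(2eMe^{-\kappa q})^{n/M}&&\text{if }\EE U(i)<ne^{\kappa q}.
\end{align*}
There are at most $M^K$ feasible vectors, so these events have total probability at most $Ce^{-c_0nq}$. Outside them, the minimizer $i$ of $U$ has $U(i)<n$. It then has $\EE U(i)<ne^{\kappa q}$, and hence $V(i)<n/M$. The block contains fewer than $n/M$ errors.

\emph{Step 5: averaging over the factors.} Take a union bound over the blocks, and then use \eqref{eq:gap} and (F1). The probability that \eqref{eq:good} holds and $\cL(\tilde c,c)\ge n$ is at most
\[
C\,\EE[e^{-c_0nq};\,q\ge h]\le CF_{N-1}(x_n)\sum_{t=1}^\infty e^{-c_0nht}(t+1)^{N/2}=o(F_{N-1}(x_n)),
\]
because $nh/N\to\infty$. Finally,
\[
F_N((1+\eta)x_n)\ge F_{N-1}((1+\eta/2)x_n)\,F_1(\eta x_n/2),
\]
and the last factor tends to one. Combining this with Step 1 proves the upper bound.
\end{proof}

The next lemma shows where $G$ comes from. Let $f_{\omega,t}$ be the centered bivariate normal density with variances $e^t,e^{-t}$ and correlation $\omega$.

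\begin{lemma}\label{l:G}
For $|\omega|\le1-\delta$ and $t\in\RR$,
\[
\iint\sqrt{f_{\omega,t}(y_1,y_2)f_{\omega,t}(y_2,y_1)}\ e^{-se^{-t}(y_1-y_2)^2/8}\,dy_1dy_2=G(\omega,t)^{-1/2}\le e^{-I_*}.
\]
\end{lemma}
\begin{proof}
The integrand is $(2\pi)^{-1}(1-\omega^2)^{-1/2}e^{-y^\top Hy/2}$. The matrix $H$ has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues
\[
\frac{\cosh t-\omega}{1-\omega^2}\quad\text{and}\quad\frac{\cosh t+\omega}{1-\omega^2}+\frac s2e^{-t}.
\]
Thus $(1-\omega^2)\det H=G(\omega,t)$, which proves the identity.

For the inequality, $G(\omega,t)\ge G(|\omega|,|t|)$, and the case $t=0$ is immediate. Let $\omega\ge0$ and $t>0$, and put $\theta=\sinh^2t/(1-\omega^2)$. Since $\cosh^2t-\omega^2=(1+1/\theta)\sinh^2t$,
\[
G(\omega,t)=1+\theta+\frac s2\Big(1+\frac1\theta\Big)\,(e^{-t}\sinh t)\,\frac{\sinh t}{\cosh t+\omega}.
\]
The last two factors increase in $t$ and do not increase in $\omega$. Raising $\omega$ to $1-\delta$, while lowering $t$ to keep $\theta$ fixed, therefore cannot increase $G$.
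\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Upper bounds.} Fix $L>s\delta/4$. Apply \eqref{eq:gap} with (F1), then \eqref{eq:joint} with $y\to\infty$, and (F2). For suitable constants, outside an event of probability at most $(P+2)e^{-LN}$,
\[
D^2\ge c_0N,\qquad\xi_P\le C,\qquad\max_j\|e_j\|^2\le CN.
\]
These bounds imply the event $\mathcal A=\{D^2\ge c_0N,\ \max_k\|\alpha_k\|^2\le CN\}$, which depends only on $\alpha$. By Proposition \ref{p:lines}, they also imply $\zeta^2\le CN/\min(N,P)=o(N)$. As $\|\alpha_k\|\ge D$, the line $\ell_k$ is spanned by a unit vector within $o(1)$ of $v_k=\alpha_k/\|\alpha_k\|$.

Suppose that $j$, with $c_j=k$, is assigned to $l\ne k$. Since $\|X_j/\lambda_j\|=O(\sqrt N)$, for one sign we have $\langle X_j/\lambda_j,v_k\pm v_l\rangle\le o(\sqrt N)$, with a deterministic right side. Put $w=\|\alpha_k\|(v_k\pm v_l)$. Then $\langle\alpha_k,w\rangle=\|w\|^2/2$, and $D\le\|w\|\le C\sqrt N$ on $\mathcal A$. Given $\alpha\in\mathcal A$, the inequality for $X_j$ therefore has probability at most $\exp\{-s\|w\|^2/8+o(N)\}$. For any event $\mathcal A'$ depending only on $\alpha$, we obtain
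\begin{equation}\label{eq:exact}
\PP\{\cL(\hat c,c)\ge1,\ \mathcal A'\}\le(P+2)e^{-LN}+Pe^{o(N)}\max_{k\ne l,\pm}\EE\big[e^{-s\|w\|^2/8};\,\mathcal A\cap\mathcal A'\big].
\end{equation}

For (b), let $\mathcal A'$ be the event that every such $w$ has $\|w\|^2\ge2(1-\eta/2)\delta N$. Its probability tends to one uniformly, by the law of large numbers. The right side of \eqref{eq:exact} then tends to zero.

For (a), let $\mathcal A'$ be the whole space. Change the sign of $\alpha_l$ if needed, so that $w=\alpha_k-e^{-\tau}\alpha_l$ with $e^{-\tau}=\|\alpha_k\|/\|\alpha_l\|$. Let $\omega$ be the resulting correlation of the two factors. On $\mathcal A$, $|\tau|\le C$. Cover this range by $O(N)$ intervals $|\tau-t|\le1/N$ with deterministic centers $t$.

For one such $t$, put $Y_1=e^{t/2}\alpha_k$ and $Y_2=e^{-t/2}\alpha_l$. The rows of $(Y_1,Y_2)$ have density $f_{\omega,t}$. On $\mathcal A\cap\{|\tau-t|\le1/N\}$,
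\[
\|Y_1\|^2-\|Y_2\|^2=O(1),\qquad\|w\|^2=e^{-t}\|Y_1-Y_2\|^2+O(1).
\]
The first relation shows that
\[
\prod_{i=1}^N\frac{f_{\omega,t}(Y_{i1},Y_{i2})}{f_{\omega,t}(Y_{i2},Y_{i1})}=\exp\Big\{\frac{\sinh t}{1-\omega^2}\big(\|Y_1\|^2-\|Y_2\|^2\big)\Big\}=O(1).
\]
On this event, the density of $(Y_1,Y_2)$ is thus at most a constant times the geometric mean of itself and its swapped version. By Lemma \ref{l:G}, each interval contributes at most $Ce^{-NI_*}$ to the expectation in \eqref{eq:exact}. Since $\log P=o(N)$ and $L>I_*$, the upper bound in (a) follows.

\emph{Lower bounds.} In (b), $\log p=-(1+o_{\PP}(1))Ns\delta/4$ in Lemma \ref{l:lower}. Hence $m_0p\to\infty$ in probability, and $R_1\ge\PP(B\ge2)\to1$.

For (a), let $t$ attain the minimum defining $I_*$, and put $\lambda=\sqrt s\,e^{|t|/2}$. Use the matrix $\Omega$ from Lemma \ref{l:lower} and $\sigma_j=1$. Fix the labels of features $2,\dots,P$ so that each community has at least $m$ of them. Communities $3,\dots,K$ have loading $\lambda$, and feature 1 has loading $\sqrt s$. Consider two systems:
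\begin{center}
\begin{tabular}{cccc}
 & $c_1$ & other loadings in community 1 & other loadings in community 2\\ \hline
$H_0$ & $1$ & $\lambda e^{t/2}$ & $\lambda e^{-t/2}$\\
$H_1$ & $2$ & $\lambda e^{-t/2}$ & $\lambda e^{t/2}$
\end{tabular}
\end{center}
Both belong to $\Theta$, and their partitions differ.

Let $(Y_1,Y_2)$ equal $(e^{t/2}\alpha_1,e^{-t/2}\alpha_2)$ under $H_0$ and $(e^{-t/2}\alpha_1,e^{t/2}\alpha_2)$ under $H_1$. Given $(Y_1,Y_2,X_1)$, the remaining columns have the same law under both systems. An estimator therefore yields a randomized test based on the $N$ independent rows of $(Y_1,Y_2,X_1)$. With $\varphi$ the standard normal density, a row has density
\[
g_0(y_1,y_2,x)=f_{1-\delta,t}(y_1,y_2)\,\varphi(x-\sqrt s\,e^{-t/2}y_1)
\]
under $H_0$, and $g_1(y_1,y_2,x)=g_0(y_2,y_1,x)$ under $H_1$.

By Chernoff's theorem \cite{chernoff}, the smallest sum of the two error probabilities is
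\[
\exp\Big\{N\min_{0\le u\le1}\log\int g_0^ug_1^{1-u}+o(N)\Big\}.
\]
The function being minimized is convex and symmetric about $1/2$, so its minimum is at $1/2$. Integrating out $x$ and applying Lemma \ref{l:G} gives $\int\sqrt{g_0g_1}=G(1-\delta,t)^{-1/2}=e^{-I_*}$. Hence $R_1\ge\exp\{-NI_*-o(N)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
The first case follows from Theorem \ref{thm:exact}(a), because $1(\cL\ge1)/P\le\cL/P\le1(\cL\ge1)$.

For the second case, fix $\eta\in(0,1)$. By (F4), $p\ge c_0e^{-(1+\eta)s\delta T/4}$, with $c_0$ depending on $\eta$. Lemma \ref{l:lower} then bounds the minimax value of $\EE\cL/P$ below by $c_0\{1+(1+\eta)s\delta/2\}^{-N/2}$.

For the upper bound, write $\EE\cL(\tilde c,c)=\sum_n\PP\{\cL(\tilde c,c)\ge n\}$. Theorem \ref{thm:chi} applies for $N\le n\le e^{-C}P$, and bounds the $n$th term by $K^2\PP\{n\le Pe^{-s\delta T/(4+4\eta)}\}$. Smaller $n$ contribute at most $N$. By monotonicity, each larger $n$ contributes at most $K^2F_N(O(1))$. Hence
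\[
\frac{\EE\cL(\tilde c,c)}P\le\frac NP+K^2\Big\{1+\frac{s\delta}{2(1+\eta)}\Big\}^{-N/2}+K^2F_N(O(1)).
\]
The first term is at most $e^{-NI_\circ+o(N)}$, and the last is superexponentially small by (F1). Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\end{document}
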